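# SUBMODULAR FLOWS WITH A NEARLY LINEAR NUMBER OF MINIMIZATIONS

Claude

*Autonomous unpublished manuscript*

The optimal submodular flow problem can be reduced to a sequence of submodular function minimizations, each dual to a maximal submodular flow problem. In the reductions known to us, the bound on their number either depends on the size of the data or is at least cubic in the number $n$ of nodes. We give a deterministic strongly polynomial reduction that uses $O(n\log^5(m+n))$ minimizations on a digraph with $m$ arrows. The costs are arbitrary reals; the bounds and the submodular function are assumed finite. An algorithm that sees the function only through these minimizations needs $n-1$ of them, so the count is optimal up to logarithmic factors.

## 1. Introduction

The submodular flow problem of Edmonds and Giles [4] contains minimum cost flows and weighted polymatroid intersection. Cunningham and Frank [2] solved it combinatorially in polynomial time, relative to a minimizing oracle. For integer costs of $K$ binary digits, their scaling method solves $O(Km)$ maximal submodular flow problems, each on a face of the polyhedron. The dual of such a subproblem is the minimization of a submodular function, and the minimizing set determines the next change of potential.

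The number of minimizations has since been improved in two ways. For integer costs, scaled steepest descent needs $O(n(K+\log n))$ of them [15], [17]. For arbitrary costs, Frank and Tardos [9] gave the first strongly polynomial algorithm. Fujishige, Röck and Zimmermann [11] then reduced the problem to at most $m+n(n-1)$ problems with costs bounded by $n^2$, which gives $O((m+n^2)\,n\log n)$ minimizations. The algorithms of [7] and [14] compute $O(n^6\log n)$ exchange capacities. This is $n^3\log n$ times the $O(n^3)$ needed for one maximal submodular flow [12].

The purpose of this paper is to show that $O(n\log^5(m+n))$ minimizations suffice, whatever the costs. Thus the weighted problem requires only nearly linearly many calls to any routine for the unweighted one. In particular, a minimum cost flow can be found with that many minimum cut computations and one maximum flow computation.

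It is the number of minimizations that we improve. The remaining work is strongly polynomial, but we have not tried to make it small. One minimization is a stronger operation than one exchange capacity or one evaluation of the function. For algorithms measured in evaluations, see [16] for a weakly polynomial submodular flow algorithm and [5] for strongly polynomial minimization.

The plan is as follows. We approach one fixed optimal potential in stages, passing over the orders of magnitude at which nothing happens. Each stage guesses a potential, rounds the costs relative to the guess, and corrects the guess by steepest descent. Descent may take about $n$ steps per binary digit in general. We show that it takes only $O(\nu)$, where $\nu$ is the size of a largest matching of nearly tight links on which the guess is wrong. The guesses are chosen so that each link is wrong only polylogarithmically often. A counting lemma then shows that the matchings of all stages have nearly linear total size.

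Several ingredients are borrowed. The descent analysis is that of Murota [17] and Kolmogorov and Shioura [15]. Discarding arrows of large reduced cost goes back to Tardos [19], and reading a potential off a tree was used in [11]. Our trees are Räcke's [18]. At a single threshold, the fitting problem of §5 resembles the minimization form of unique games [13]. The reweighting is in the manner of Clarkson [1]. What we believe to be new are the matching bound (Lemma 6), the fit at all thresholds at once (Lemma 9), and their amortization in §6.

Throughout, $G=(V,E)$ is a loopless digraph with $n\ge2$ nodes and $m$ arrows. The arrows leaving and entering $X\subseteq V$ form the sets $\delta(X)$ and $\rho(X)$. We put $\lambda_x(X)=x(\rho(X))-x(\delta(X))$ and regard $\lambda_x$ also as a vector in $R^V$. The complement of $X$ is $\bar X$, its incidence vector is $\chi_X$, and $X$ is *nontrivial* if $\emptyset\ne X\ne V$. A *potential* is a vector $\pi\in R^V$. Potentials that differ by a constant are identified, and $\|\pi\|=\max\pi-\min\pi$.

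## 2. Submodular flows

Let $b:2^V\to R$ be submodular on all pairs of sets, with $b(\emptyset)=b(V)=0$. Let $d,f,g\in R^E$ with $f\le g$. The problem is

$$\max\ dx\quad\text{subject to}\quad \lambda_x(X)\le b(X)\ \ (X\subseteq V),\qquad f\le x\le g. \tag{1}$$

Infinite values and crossing submodular functions are discussed in §7. By a theorem of Frank [8], (1) is feasible if and only if

$$b(X)+g(\delta(X))-f(\rho(X))\ge0\quad\text{for all }X\subseteq V. \tag{2}$$

We use the following standard facts [3], [10]. Let $B=\{y: y(V)=0,\ y(X)\le b(X)\text{ for all }X\}$ be the base polytope. An ordering $\sigma$ of $V$ defines the greedy vector $y^\sigma\in B$, where $y^\sigma(v)$ is the increase of $b$ when $v$ is added to its predecessors. The face $B_\pi$ of $B$ on which $\pi y$ is maximum is the base polytope of a submodular function $b_\pi$. Moreover $b_\pi(X)=y^\sigma(X)$, where $\sigma$ lists the nodes by decreasing $\pi$ and puts the members of $X$ first among ties. So one value of $b_\pi$ costs $O(n)$ values of $b$.

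A *minimization* takes a potential $\pi$ and a digraph on a set $V'\supseteq V$ with $|V'|\le 2n$ and bounds $f'\le g'$. It returns the minimum value and the smallest minimizer of the submodular function

$$b_\pi(X\cap V)+g'(\delta(X))-f'(\rho(X)),\qquad X\subseteq V'.$$

Some nodes may be prescribed to lie inside or outside $X$. In view of (2), this is the cut problem dual to a maximal submodular flow problem on the face $B_\pi$.

**THEOREM 1.** *Let $b$, $f$, $g$ be finite and let $d$ be any real vector. A deterministic algorithm finds an optimal flow and an optimal potential for (1), or shows that (1) is infeasible. It accesses $b$ only through*

$$O\big(n\log^2n\,\log^3(m+n)\big)$$

*minimizations, and it makes a number of arithmetic operations and comparisons polynomial in $m+n$. On rational data all its numbers have polynomial size. The flow is integral if $b,f,g$ are, and the potential is integral if $d$ is.*

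The proof occupies §§3–6. A simple count shows that the factor $n$ is necessary.

**THEOREM 2.** *A deterministic algorithm that accesses $b$ only through minimizations, and always finds an optimal flow, makes at least $n-1$ minimizations on some instance.*

PROOF. Fix a node $r$, and take an arrow $rv$ with bounds $0$ and $U$ for each $v\ne r$. Let $b$ be modular, with $b(\{v\})\in\{1,\dots,U\}$ for $v\neq r$. The only feasible flow is $x(rv)=b(\{v\})$, so there are $U^{n-1}$ different outputs.

The answer to a minimization is determined by the set $X$ and the integer $b(X\cap V)$. It therefore has at most $4^n(2nU+1)$ possibilities. For large $U$, the $(n-2)$th power of this number is less than $U^{n-1}$. ∎

## 3. Feasibility and optimality criteria

One minimization tests (2), so assume that (1) is feasible. For a potential $\pi$ put $d_\pi(uv)=d(uv)+\pi(u)-\pi(v)$ and

$$\Phi(\pi)=\max_{y\in B}\pi y+\sum_{e\in E}\max\{f(e)d_\pi(e),\ g(e)d_\pi(e)\}.$$

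Let $f_\pi(e)=g(e)$ if $d_\pi(e)>0$, and $f_\pi(e)=f(e)$ otherwise. Let $g_\pi(e)=f(e)$ if $d_\pi(e)<0$, and $g_\pi(e)=g(e)$ otherwise. For feasible $x$ we have $dx=\pi\lambda_x+d_\pi x\le\Phi(\pi)$, with equality exactly when

$$\lambda_x\in B_\pi,\qquad f_\pi\le x\le g_\pi. \tag{3}$$

By linear programming duality, $\min\Phi$ is the value of (1). The minimizers of $\Phi$ are the *optimal potentials*.

**LEMMA 3.** *Given an optimal potential $\pi$, an optimal flow can be found with $n$ minimizations and one ordinary maximum flow computation. It is integral if $b,f,g$ are.*

PROOF. Make a copy $v'$ of each node $v$. Move the arrows of $G$ to the copies and give them the bounds $f_\pi,g_\pi$. Add arrows $v'v$ with bounds $\pm\sum_e(|f(e)|+|g(e)|)$. The submodular flows of this digraph for the function $b_\pi(X\cap V)$ correspond to the solutions of (3), with $x(v'v)=\lambda_x(v)$.

By (2), one minimization over the sets entered by $v'v$ determines the largest feasible value of $x(v'v)$. Fix both bounds of $v'v$ at that value, and treat the nodes in turn. Then $\lambda_x$ is known, and finding $x$ is an ordinary flow problem. Each step preserves integrality. ∎

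It remains to minimize $\Phi$. This function is convex and piecewise linear. It is also submodular:

$$\Phi(\pi\vee\pi')+\Phi(\pi\wedge\pi')\le\Phi(\pi)+\Phi(\pi'). \tag{4}$$

Indeed, its first term is $\int b(\{v:\pi(v)>t\})\,dt$, and each other term is a convex function of a difference $\pi(u)-\pi(v)$. The right derivative of $\Phi$ at $\pi$ in the direction $\chi_X$ is

$$\gamma_\pi(X)=b_\pi(X)+g_\pi(\delta(X))-f_\pi(\rho(X)).$$

The *links* are the arrows of $E$, together with one further link of cost zero for each pair of nodes. A link may be taken in either direction, and reversing it changes the sign of $d$ and of $d_\pi$. It is *tight* at $\pi$ if $d_\pi(e)=0$. The function $\gamma_\pi$ depends only on the signs of $d_\pi$ on the links, and $\Phi$ is linear on any segment in whose interior these signs are constant.

We now single out one optimal potential. Let $C=\max(1,\max_e|d(e)|)$. Some optimal potential has $\|\pi\|\le nC$. To see this, take one whose tight links form the fewest components. If $X\ne V$ were a component, we could move along $\chi_X$ or $-\chi_X$, with $\Phi$ constant, until a link leaving $X$ became tight. So the tight links connect $V$.

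Fix a root $r$. For each $v\ne r$ add arrows $rv$ and $vr$ with cost $-nC$ and bounds $0,1$. This adds $\sum_v\max(0,|\pi(v)-\pi(r)|-nC)$ to $\Phi$. Hence every minimizer of the new function minimizes the old one. From now on the new arrows belong to $E$, and $N=O(m+n^2)$ is the number of links. Even if all arrow costs are later altered, $\Phi(\pi)\to\infty$ as $\|\pi\|\to\infty$, because the original terms are bounded below by weak duality.

Order pairs of reals lexicographically, and put

$$\Psi(\pi)=\Big(\Phi(\pi),\ \sum_v(\pi(v)-\pi(r))\Big),\qquad \Gamma_\pi(X)=\big(\gamma_\pi(X),\ |X|-n\chi_X(r)\big).$$

Then $\Psi$ satisfies (4), attains its minimum, and has right derivative $\Gamma_\pi(X)$ along $\chi_X$. Call $\pi$ *stable* if $\Gamma_\pi(X)>(0,0)$ for all nontrivial $X$. The second coordinate is nonzero on such sets, so every minimizer of $\Psi$ is stable.

Two minimizations, one with $r\in X$ and one with $r\notin X$, find a minimizer of $\Gamma_\pi$. In particular they decide whether $\pi$ is stable.

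Below, primes mark objects defined by a second vector $d'$ of arrow costs. The data $b,f,g$ do not change.

**LEMMA 4.** *Let $\pi$ be stable for $d$ and let $\pi'$ be stable for $d'$. Then every nontrivial set $X$ is left by a link $e$ with $d'_{\pi'}(e)\ge0\ge d_\pi(e)$.*

PROOF. Suppose that no such link leaves $X$. We show that $\gamma'_{\pi'}(X)+\gamma_\pi(\bar X)\le0$. The second coordinates of $\Gamma'_{\pi'}(X)$ and $\Gamma_\pi(\bar X)$ cancel, so this contradicts stability.

An arrow $e$ leaving $X$ contributes $g'_{\pi'}(e)-f_\pi(e)$ to the sum. Either $d'_{\pi'}(e)<0$ or $d_\pi(e)>0$, and in both cases the contribution is at most zero. For an arrow entering $X$, apply the same argument to its reverse.

Let $\sigma'$ list the nodes by decreasing $\pi'$, with $X$ first among ties. Let $\sigma$ list them by decreasing $\pi$, with $\bar X$ first among ties. Suppose $u\in X$ precedes $v\notin X$ in $\sigma'$. Then $\pi'(u)\ge\pi'(v)$, so the zero-cost link $uv$ shows that $\pi(u)>\pi(v)$. Thus $u$ precedes $v$ in $\sigma$ too.

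Transform $\sigma'$ into $\sigma$ by exchanging adjacent inverted pairs. An exchange within $X$ or within $\bar X$ leaves the greedy vector's sum over $X$ unchanged. Any other exchange moves a member of $X$ forward, and by submodularity does not decrease that sum. Therefore

$$b_{\pi'}(X)=y^{\sigma'}(X)\le y^\sigma(X)=-b_\pi(\bar X).\qquad∎$$

Take $d'=d$, and let $X$ be the set on which $\pi-\pi'$ is largest. The lemma shows that $X$ cannot be nontrivial. Hence *the stable potential is unique*, and it is the unique minimizer of $\Psi$. We denote it by $\pi^*$.

Taking also $\pi'=\pi$ shows that *the links tight at $\pi^*$ connect $V$*. So each difference $\pi^*(u)-\pi^*(v)$ is a signed sum of fewer than $n$ costs. Both statements hold for every cost vector.

## 4. The inner algorithm

Suppose that the costs $d'$ and a potential $\pi$ are integer multiples of $\Delta>0$. The *Inner Algorithm* repeats the following step until $\pi$ is stable for $d'$: find a set $Y$ minimizing $\Gamma'_\pi$, and replace $\pi$ by $\pi+\Delta\chi_Y$. We include a proof of the known bound [15], [17] in the form needed here.

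**LEMMA 5.** *If $\pi^\circ$ is stable for $d'$, the Inner Algorithm stops after $\|\pi^\circ-\pi\|/\Delta$ steps.*

PROOF. The differences of $\pi^\circ$ and all reduced costs are multiples of $\Delta$. Hence $\Psi'(\pi+\Delta\chi_Z)=\Psi'(\pi)+\Delta\Gamma'_\pi(Z)$ for every $Z$. So $p=\pi+\Delta\chi_Y$ minimizes $\Psi'$ among the potentials of this form. Let $A$ and $A'$ be the sets on which the nonconstant vector $\pi^\circ-\pi$ is largest and smallest.

Normalize $\pi^\circ$ so that the largest value is $\Delta$. Then

$$p\vee\pi^\circ=\pi+\Delta\chi_{Y\cup A},\qquad p\wedge\pi^\circ=\pi^\circ-\Delta\chi_{A\setminus Y}.$$

If $A\not\subseteq Y$, then $\Psi'(p\wedge\pi^\circ)>\Psi'(\pi^\circ)$. By (4) this gives $\Psi'(p\vee\pi^\circ)<\Psi'(p)$, a contradiction.

Next normalize so that the smallest value is $0$. Then $p\wedge\pi^\circ=\pi+\Delta\chi_{Y\setminus A'}$ and $p\vee\pi^\circ=\pi^\circ+\Delta\chi_{Y\cap A'}$. The same argument gives $Y\cap A'=\emptyset$. Thus each step decreases $\|\pi^\circ-\pi\|$ by $\Delta$. ∎

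Let $s$ be any potential, thought of as a guess for $\pi^*$, and put $h=\pi^*-s$. A *$\Delta$-rounding* of $s$ consists of arrow costs $d'$ and a potential $q$, all multiples of $\Delta$, such that for every link $e$ in either direction

$$|d'_q(e)-d_s(e)|<3\Delta, \tag{5a}$$

$$d'_q(e)>0\ \Rightarrow\ d_s(e)\ge\Delta/n. \tag{5b}$$

To construct one, sort the nodes by $s$ and cut the list at every gap of size at least $\Delta/n$. Let $c(v)$ be the least value of $s$ in the piece containing $v$, and put $q(v)=\Delta\lfloor c(v)/\Delta\rfloor$. This gives (5) on the zero-cost links. For each arrow, choose $d'(e)$ so that $d'_q(e)$ is $d_s(e)$ rounded towards zero to a multiple of $\Delta$.

If $\pi^\circ$ is stable for $d'$, we call $p=s+\pi^\circ-q$ the *estimate* given by the rounding. Its error is small when the guess is correct apart from a few links.

**LEMMA 6.** *The estimate satisfies $\|\pi^*-p\|<3n\Delta$. Further, let $\mathscr C$ be a partition of $V$ such that $|h(u)-h(v)|<\Delta/n$ whenever $u,v$ are in the same class. Let $\nu$ be the largest size of a matching of links that join different classes and have $|d_{\pi^*}(e)|<3\Delta$. Then*

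$$\|\pi^*-p\|\le(6\nu+1-1/n)\Delta.$$

PROOF. Put $z=\pi^\circ-q$ and $\varphi=\pi^*-p=h-z$. For each gap between consecutive distinct values of $\varphi$, apply Lemma 4 to the set of nodes above the gap. We obtain a link $e=uv$ across the gap, with $\varphi(u)>\varphi(v)$ and $d'_{\pi^\circ}(e)\ge0\ge d_{\pi^*}(e)$.

By (5a), $d_p(e)>-3\Delta$. Since $d_{\pi^*}(e)=d_p(e)+\varphi(u)-\varphi(v)$, it follows that

$$0<\varphi(u)-\varphi(v)<3\Delta,\qquad -3\Delta<d_{\pi^*}(e)\le0.$$

There are at most $n-1$ gaps, which proves the first assertion.

*Claim.* If $u$ and $v$ are in the same class, then $\varphi(u)-\varphi(v)<\Delta/n$.

We have $z(u)-z(v)<h(u)-h(v)<\Delta/n$. The left side is a multiple of $\Delta$, so $z(u)\le z(v)$. If $z(u)<z(v)$, then $d'_q(e)=d'_{\pi^\circ}(e)+z(v)-z(u)>0$. Now (5b) gives $d_{\pi^*}(e)=d_s(e)+h(u)-h(v)>0$, which is false. So $z(u)=z(v)$, and the claim follows.

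The intervals $[\varphi(v),\varphi(u)]$ of the chosen links cover $[\min\varphi,\max\varphi]$. Take a minimal subcover and number its intervals from left to right. Those of odd number are pairwise disjoint, and so are those of even number. The corresponding links therefore form two matchings.

Hence at most $2\nu$ of these links join different classes, and each of their intervals is shorter than $3\Delta$. The other intervals, at most $n-1$ in number, are each shorter than $\Delta/n$. ∎

We can also measure the error of a guess cheaply. This is what allows orders of magnitude to be skipped.

**LEMMA 7.** *With $O(\log N)$ minimizations one can either verify that $s=\pi^*$ or find $a>0$ with $a\le\|h\|<3n^3a$.*

PROOF. First test whether $s$ is stable, and suppose it is not. Say that $\Delta$ *passes* if $q$ is stable for $d'$ in the $\Delta$-rounding of $s$. This is tested with two minimizations.

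If $\Delta$ passes, then $p=s$, so $\|h\|<3n\Delta$. Conversely, suppose $\|h\|<\Delta/n$. Lemma 6 with a single class gives $\|\pi^\circ-q\|\le\|h\|+\|\pi^*-p\|<\Delta$. Hence $\pi^\circ=q$, and $\Delta$ passes.

Let $a_1<\dots<a_k$ be the positive values of $|d_s(e)|$ on the links. A link $uv$ tight at $\pi^*$ has $|d_s(uv)|=|h(u)-h(v)|$. These links connect $V$, so the largest value $a_j$ among them satisfies $a_j\le\|h\|<na_j$. Thus $n^2a_i$ passes for all $i\ge j$.

Binary search finds an index $i$ such that $n^2a_i$ passes, while either $i=1$ or $n^2a_{i-1}$ does not pass. Necessarily $i\le j$, so $a=a_i$ is as required. ∎

## 5. Fitting a potential

We need a guess that makes almost as many links nearly tight as any other potential does, at every threshold at once. This section uses no minimizations.

Let $H$ be a connected undirected graph on $V$ with positive integer capacities. A *decomposition tree* is a tree $T$ with leaf set $V$, together with two maps. The first sends the nodes of $T$ to $V$ and fixes the leaves. The second sends each edge of $T$ to a path of $H$ joining the images of its ends.

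A tree edge splits the leaves in two, and its *capacity* is that of the resulting cut of $H$. The *load* of an edge of $H$ is the total capacity of the tree edges whose paths contain it.

**THEOREM 8** (Räcke [18]). *In polynomial time one can find a convex combination of decomposition trees in which the average load of each edge of $H$ is at most $\alpha$ times its capacity, where $\alpha=O(\log n)$.*

The construction is deterministic when it is run with the deterministic tree embedding of [6].

We may assume that no tree has a node of degree two. The two edges at such a node have equal capacity, and replacing them by one edge increases no load. The tree path between two leaves then has at most $n-1$ edges, so its image is a walk of at most $(n-1)^2$ edges.

**LEMMA 9.** *Let $\Lambda$ be a set of links connecting $V$, with rational weights $w(e)\ge1$ of total at most $2N$. In strongly polynomial time one can find a potential $s$ such that, for every potential $\pi$ and every $\theta\ge0$,*

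$$w\big(\{e\in\Lambda:|d_s(e)|>n^2\theta\}\big)\ \le\ \beta\,w\big(\{e\in\Lambda:|d_\pi(e)|>\theta\}\big).$$

*Here $\beta=O(\log n\log N)$ is an integer depending only on $n$ and $N$.*

PROOF. Form $H$ by merging parallel links of $\Lambda$. The capacity of an edge is the total weight of its links, rounded up. Apply Theorem 8.

For each edge of $H$, divide $[0,1)$ into intervals proportional to the weights of its links. A number $\xi\in[0,1)$ then selects one link for each edge, and at most $N$ different selections occur. Combine the trees with a uniform choice of $\xi$, passing the load of each edge to its selected link. We obtain a convex combination of polynomially many trees whose paths consist of links. The average load of a link $e$ is at most $2\alpha w(e)$.

For the $i$th tree, define $s_i$ on its nodes so that the increase along each tree edge equals the cost of its path. Restrict $s_i$ to $V$. Let $e=uv\in\Lambda$, and let $Q$ be the image of the tree path from $u$ to $v$. Then

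$$d_{s_i}(e)=d(e)-d(Q)=d_\pi(e)-d_\pi(Q).$$

Put $D=\{e\in\Lambda:|d_\pi(e)|>\theta\}$. If $e\notin D$ and $Q$ avoids $D$, then $|d_{s_i}(e)|\le n^2\theta$. If $Q$ meets $D$, then $u$ and $v$ are separated by a tree edge whose path meets $D$. The links with this property have total weight at most the sum of the loads on $D$.

Let $W_i(\tau)$ be the weight of the links of $\Lambda$ with $|d_{s_i}(e)|>\tau$, and let $\bar W(\tau)$ be its average over the trees. We have shown that

$$\bar W(n^2\theta)\le(1+2\alpha)\,w(D). \tag{6}$$

If $D$ is empty, every $s_i$ satisfies the required inequality. We may therefore assume $w(D)\ge1$.

Put $J=\lceil\log_2 2N\rceil$. For $j=0,\dots,J$, let $\tau_j$ be the least $\tau\ge0$ with $\bar W(\tau)\le2^j$. Choose $s=s_i$ to minimize $\sum_j2^{-j}W_i(\tau_j)$. This choice does not depend on $\pi$ or $\theta$, and by averaging the minimum is at most $J+1$.

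Given $\tau\ge0$, take the least $j\ge0$ with $\bar W(\tau)\le2^j$. Then $\tau\ge\tau_j$, so

$$W_i(\tau)\le(J+1)2^j\le(J+1)\max\{1,2\bar W(\tau)\}.$$

With (6), this proves the lemma for $\beta=\lceil2(J+1)(1+2\alpha)\rceil$. ∎

## 6. Scaling

Let $\kappa$ be the least power of two with $\kappa\ge4n$, and put $\eta=1/(4\beta)$. The algorithm keeps a potential $p$ and a number $\varepsilon$ with $\|\pi^*-p\|\le\varepsilon$. It also keeps a set $\Lambda$ of *live* links and a weight for every link.

**Scaling Algorithm.**

*Step 0.* Put $p=0$ and $\varepsilon=n^2C$. Make every link live, with weight $1$.

*Step 1.* Remove from $\Lambda$ the links with $|d_p(e)|>4\varepsilon$.

*Step 2.* Find $s$ by Lemma 9, and apply Lemma 7 to it. If $s=\pi^*$, stop. Otherwise we have $a$ with $a\le\|\pi^*-s\|<3n^3a$.

*Step 3.* Put $\Delta_0=\min(\varepsilon,3n^3a)$ and $\Delta_1=\Delta_0/\kappa^8$. If $\Delta_0<\varepsilon$, put $z=0$. Otherwise let $z$ be $p-s$, rounded down to multiples of $\Delta_0$.

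*Step 4.* For $\Delta=\Delta_0,\Delta_0/2,\dots,\Delta_1$ in turn, form a $\Delta$-rounding $(d',q)$ of $s$. Run the Inner Algorithm from $q+z$ until it reaches $\pi^\circ$, and put $z=\pi^\circ-q$.

*Step 5.* Put $p=s+z$, $\varepsilon=\kappa\Delta_1$ and $\theta=\Delta_1/\kappa^4$. Multiply by $1+\eta$ the weight of each live link with $|d_s(e)|>n^2\theta$. Return to Step 1.

A pass through Steps 1–5 is a *stage*. We write $\varepsilon_t$ for the value of $\varepsilon$ at the start of stage $t$, and $\theta_t$ for the value of $\theta$ in its Step 5.

The inequality $\|\pi^*-p\|\le\varepsilon$ holds initially, because the tight links connect $V$. Step 5 restores it, by Lemma 6. Also $\varepsilon_{t+1}\le\varepsilon_t/\kappa^7$. Consequently, after Step 1 of stage $t$,

$$|d_{\pi^*}(e)|\le3\varepsilon_t\ \Rightarrow\ e\in\Lambda\ \Rightarrow\ |d_{\pi^*}(e)|\le5\varepsilon_t. \tag{7}$$

In particular, $\Lambda$ contains the links tight at $\pi^*$ and so connects $V$.

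For the analysis only, sort the nodes by $h=\pi^*-s$ and cut the list at every gap larger than $2n^2\theta_t$. Call the resulting partition $\mathscr C_t$. Let $\nu_t$ be the largest size of a matching of live links that join different classes.

Within a class, $h$ varies by less than $2n^3\theta_t\le\Delta_1/n$. On the other hand, $\|h\|\ge a\ge\Delta_0/(3n^3)>\Delta_1/n$. So there are at least two classes, and $\nu_t\ge1$.

By (7), Lemma 6 applies with $\mathscr C_t$ and $\nu\le\nu_t$ at every scale of Step 4. After the run at scale $\Delta$ we therefore have $\|\pi^*-s-z\|\le(6\nu_t+1)\Delta$. Before the first run we have $\|\pi^*-s-z\|\le2\Delta_0$. By Lemma 5 and the triangle inequality, each run takes at most $3(6\nu_t+1)$ steps. There are $O(\log n)$ runs, so

$$\text{stage $t$ uses }O(\log N+\nu_t\log n)\text{ minimizations.} \tag{8}$$

It remains to bound $\sum_t\nu_t$.

**LEMMA 10.** *The total weight of all links never exceeds $2N$. Moreover, there is an integer $L=O(\beta\log N)$ such that each link, while live, joins different classes of $\mathscr C_t$ in at most $L$ stages.*

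PROOF. Let $I_t$ be the set of links whose weight is raised in stage $t$. Let $D_t$ be the set of links live in that stage with $|d_{\pi^*}(e)|>\theta_t$. We have

$$\theta_t=\varepsilon_{t+1}/\kappa^5\ge\kappa^2\varepsilon_{t+2}>5\varepsilon_{t+2}.$$

By (7), no member of $D_t$ is live in stage $t+2$. So each link belongs to at most two of the sets $D_t$.

Suppose that the total weight is at most $2N$ at the start of stages $1,\dots,t$. By Lemma 9 with $\pi=\pi^*$, the increase in each such stage $j$ is at most $\eta\beta=1/4$ times the weight that $D_j$ then has. Weights never decrease, and each link is counted at most twice. Hence the combined increase is at most $\frac14\cdot2\cdot2N=N$. The first assertion follows by induction. It implies that each link belongs to at most $\ln(2N)/\ln(1+\eta)=O(\beta\log N)$ of the sets $I_t$.

If a live link $e=uv$ joins different classes of $\mathscr C_t$, then

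$$|d_{\pi^*}(e)-d_s(e)|=|h(u)-h(v)|>2n^2\theta_t.$$

Hence $e\in I_t\cup D_t$, and the second assertion follows. ∎

The next lemma turns this bound for individual links into a bound that does not involve the number of links.

**LEMMA 11.** *Let $\mathscr C_1,\dots,\mathscr C_k$ be partitions of $V$, and let $L\ge2$ be an integer. For each $t$ let $P_t$ be a set of disjoint pairs of nodes. Suppose that each pair in $P_t$ is separated by $\mathscr C_t$, and by at most $L$ of $\mathscr C_1,\dots,\mathscr C_t$ in all. Then*

$$\sum_t|P_t|\le3Ln\log_2n.$$

PROOF. Select each index independently with probability $1/L$. Starting from the partition $\{V\}$, refine successively by the selected partitions. A given pair in $P_t$ is separated for the first time at index $t$ with probability at least

$$\frac1L\Big(1-\frac1L\Big)^{L-1}\ge\frac1{3L}.$$

When this happens, the class of one of its two nodes shrinks to at most half its size. Different pairs in $P_t$ give different nodes. The class of a node can be halved at most $\log_2n$ times, so the result follows on taking expectations. ∎

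PROOF OF THEOREM 1. A link that is live in stage $t$ was live in all earlier stages. By Lemma 10, we may apply Lemma 11 to maximum matchings of the first $k$ completed stages, for any $k$. Thus

$$\sum_t\nu_t=O(Ln\log n)=O(n\log^2n\log^2N).$$

Since $\nu_t\ge1$, this also bounds the number of stages, and the algorithm stops with $s=\pi^*$. By (8) it uses $O(n\log^2n\log^3N)$ minimizations. Lemma 3, applied to the original digraph, supplies an optimal flow with $n$ more. The differences of $\pi^*$ are signed sums of costs, which gives its integrality.

The other work consists of polynomially many arithmetic operations, comparisons and roundings. We check that only polynomially bounded ratios need be rounded, so that rounding can be done by binary search.

Lemma 9, with $\pi=\pi^*$ and $\theta=5\varepsilon$, gives $|d_s(e)|\le5n^2\varepsilon$ on all live links. Hence $\|h\|\le5n^3\varepsilon$. Since also $\|h\|<3n^3a$, we have $\|h\|\le5n^3\Delta_0$. This bounds the ratios in Step 3, once $p-s$ is normalized to vanish at $r$. Together with the bound on the length of a run, it also shows that every iterate $\pi$ in Step 4 has $\|\pi-q\|\le M\Delta$, where $M=\kappa^{12}$.

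The minimizations depend only on the signs of $d'_\pi$. On a link with $|d_s(e)|>(M+3)\Delta$, this sign is that of $d_s(e)$, so the link need not be rounded. To compute $q$, cut the sorted list of nodes into groups at the gaps larger than $(M+3)\Delta$. Let $o(v)$ be the least value of $s$ in the group of $v$, and use

$$q(v)=\Delta\lfloor o(v)/\Delta\rfloor+\Delta\lfloor(c(v)-o(v))/\Delta\rfloor.$$

This choice also satisfies (5). Its first term is constant on each group and never has to be computed. The same device serves in Lemma 7.

Finally, each value of $s$ and each number $a$ is a signed sum of polynomially many costs. Each scale is obtained from $n^2C$ or from some $3n^3a$ by polynomially many halvings. Each value fixed in Lemma 3 is a signed sum of polynomially many input values and earlier fixed values, and there are only $n$ of them. So on rational data all numbers have polynomial size. ∎

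## 7. Crossing submodular functions

In the original setting of [4], the constraints are given by a function $b''$ that need be submodular only on crossing pairs. Both $b''$ and the bounds may be infinite. Suppose that such a problem has an optimal solution, and that a bound $U$ on the absolute values of the finite entries of $b'',f,g$ is known. We reduce it to the case already treated.

The set $\{y:y(V)=0,\ y(X)\le b''(X)\text{ for all }X\}$ is the base polyhedron of a fully submodular function [2, §2], [10]. The constraint matrix of the problem has entries $0,\pm1$. By Cramer's rule, some optimal flow $x^0$ therefore has all its entries smaller than $M'=m!\,U+1$ in absolute value.

Replace the infinite bounds by $\pm M'$, and intersect the base polyhedron with the box $[-mM',mM']^V$. The intersection is the base polytope of a finite submodular function $b$ [10]. Theorem 1 applies, with the minimizations now taken for this function $b$.

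The flow $x^0$ is still feasible, so the flow found is optimal for the original problem. The potential found satisfies (3) together with $x^0$. None of the added constraints is tight at $x^0$, so this potential is optimal for the original problem as well. Dual variables for the individual constraints $\lambda_x(X)\le b''(X)$ can then be recovered as in [2, §6].

## References

[1] Clarkson, K. L. (1995). Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *J. ACM* **42** 488–499.

[2] Cunningham, W. H. and Frank, A. (1985). A Primal-Dual Algorithm for Submodular Flows. *Math. Oper. Res.* **10** 251–262.

[3] Edmonds, J. (1970). Submodular Functions, Matroids, and Certain Polyhedra. In *Combinatorial Structures and Their Applications*. Gordon and Breach, New York, 69–87.

[4] Edmonds, J. and Giles, R. (1977). A Min-Max Relation for Submodular Functions on Graphs. *Ann. Discrete Math.* **1** 185–204.

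[5] Ene, A. and Nguyen, H. L. (2026). A Faster Strongly Polynomial Time Algorithm for Submodular Function Minimization. arXiv:2610.25403.

[6] Fakcharoenphol, J., Rao, S. and Talwar, K. (2004). A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics. *J. Comput. System Sci.* **69** 485–497.

[7] Fleischer, L., Iwata, S. and McCormick, S. T. (2002). A Faster Capacity Scaling Algorithm for Minimum Cost Submodular Flow. *Math. Programming* **92** 119–139.

[8] Frank, A. (1984). Finding Feasible Vectors of Edmonds–Giles Polyhedra. *J. Combinatorial Theory* **B36** 221–239.

[9] Frank, A. and Tardos, É. (1987). An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization. *Combinatorica* **7** 49–65.

[10] Fujishige, S. (2005). *Submodular Functions and Optimization*, 2nd ed. Elsevier, Amsterdam.

[11] Fujishige, S., Röck, H. and Zimmermann, U. (1989). A Strongly Polynomial Algorithm for Minimum Cost Submodular Flow Problems. *Math. Oper. Res.* **14** 60–69.

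[12] Fujishige, S. and Zhang, X. (1992). New Algorithms for the Intersection Problem of Submodular Systems. *Japan J. Indust. Appl. Math.* **9** 369–382.

[13] Gupta, A. and Talwar, K. (2006). Approximating Unique Games. *Proc. 17th ACM-SIAM Symposium on Discrete Algorithms*, 99–106.

[14] Iwata, S., McCormick, S. T. and Shigeno, M. (2003). Fast Cycle Canceling Algorithms for Minimum Cost Submodular Flow. *Combinatorica* **23** 503–525.

[15] Kolmogorov, V. and Shioura, A. (2009). New Algorithms for Convex Cost Tension Problem with Application to Computer Vision. *Discrete Optim.* **6** 378–393.

[16] Lee, Y. T., Sidford, A. and Wong, S. C. (2015). A Faster Cutting Plane Method and Its Implications for Combinatorial and Convex Optimization. *Proc. 56th IEEE Symposium on Foundations of Computer Science*, 1049–1065.

[17] Murota, K. (2004). On Steepest Descent Algorithms for Discrete Convex Functions. *SIAM J. Optim.* **14** 699–707.

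[18] Räcke, H. (2008). Optimal Hierarchical Decompositions for Congestion Minimization in Networks. *Proc. 40th ACM Symposium on Theory of Computing*, 255–264.

[19] Tardos, É. (1985). A Strongly Polynomial Minimum Cost Circulation Algorithm. *Combinatorica* **5** 247–255.
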